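\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\VV}{\mathcal V}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title[A mesh condition for optimal switching]{A Sharp Mesh Condition for Optimal Switching in the One-Dimensional Ginzburg-Landau Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The least cost of steering the one-dimensional Ginzburg-Landau equation between its stable states in a fixed time is compared with its approximation by piecewise linear finite elements. The mesh is uniform, integration is exact and time is continuous. The leading terms of both values are found when the wall width $\delta$ and the ratio $\Delta x/\delta$ tend to zero, with a terminal penalty of at least $1/\delta$. Their quotient is an elliptic integral in one parameter. In this limit the relative error tends to zero if and only if
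$\sqrt2\pi^2\delta/\Delta x-\frac12\log(1/\delta)-4\log\log(1/\delta)\to+\infty$.
It is therefore not enough that the number of nodes per wall tends to infinity.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how fine a finite element mesh has to be for the optimal control problem of Sandberg \cite{Sandberg} when the domain walls are thin. The state $\varphi$ is driven by a control $\alpha$ through
\begin{equation}\label{eq:flow}
\varphi_t=\delta\varphi_{xx}-\delta^{-1}V'(\varphi)+\alpha\quad\text{for }0<x<1,\ 0<t<T,
\end{equation}
with zero Dirichlet data and $V(\varphi)=\frac14(\varphi^2-1)^2$. For small $\delta$ the energy $\int_0^1(\frac\delta2\varphi_x^2+\delta^{-1}V(\varphi))dx$ has two minimizers, $\varphi_+>0$ and $\varphi_-=-\varphi_+$. The value of the problem is
\begin{equation*}
u=\inf\Big\{\frac12\int_0^T\|\alpha\|^2dt+K\|\varphi(T)-\varphi_-\|^2\ :\ \varphi(0)=\varphi_+\Big\}.
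\end{equation*}
The integral is the action which governs transitions caused by weak white noise \cite{FJL}.

Let $I$ be the piecewise linear interpolant on a uniform mesh of size $\Delta x$. The approximate value $\bar u$ is defined like $u$, with $I\varphi_\pm$ in place of $\varphi_\pm$ and with \eqref{eq:flow} replaced by
\begin{equation*}
(\varphi_t,v)=-\delta(\varphi_x,v_x)+(-\delta^{-1}V'(\varphi)+\alpha,v).
\end{equation*}
Here $\varphi$, $\alpha$ and the test functions $v$ are continuous, piecewise linear and zero at the boundary. For fixed $\delta$, $T$ and $K$, Corollary 3.10 in \cite{Sandberg} gives
\begin{equation}\label{eq:Sandberg}
|u-\bar u|\le C(\delta,T,K)\Delta x^2.
\end{equation}
(The discrete target there is $\varphi_-$. This changes $\sqrt{\bar u}$ by at most $\sqrt K\|\varphi_--I\varphi_-\|$, and so does not affect \eqref{eq:Sandberg}.) The proof produces factors $e^{CT/\delta}$, and gives little guidance when $\delta$ is small. As the walls have width $\delta$, one might expect $\Delta x/\delta\to0$ to be the right requirement. We show that it is not.

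Let $T$ be fixed, let $K\ge1/\delta$, and let $\delta$ and $\kappa=\Delta x/\delta$ both tend to zero, at any relative speed. Theorem \ref{thm:main} states that
\begin{equation}\label{eq:main}
u=(1+o(1))\frac{2c_0}{\sqrt{\delta T}},\qquad
\frac{\bar u}{u}=(1+o(1))\,\frac2\pi\int_0^{\pi/2}\sqrt{1+\rho^2\sin^2\theta}\,d\theta,
\end{equation}
where $c_0=2\sqrt2/3$,
\begin{equation}\label{eq:rho}
\rho=\frac{b}{2c_0}\sqrt{\frac T\delta},\qquad b=b(\kappa)=\Theta\,\kappa^{-4}e^{-\sqrt2\pi^2/\kappa},
\end{equation}
and $\Theta>0$ is the absolute constant \eqref{eq:Theta}. It follows that $\bar u/u\to1$ if and only if
\begin{equation}\label{eq:condition}
\sqrt2\pi^2\frac{\delta}{\Delta x}-\frac12\log\frac1\delta-4\log\log\frac1\delta\to+\infty .
\end{equation}
With a large but fixed number of nodes per wall even the power of $\delta$ is wrong: $\bar u$ is then of order $\delta^{-1}$, and $u$ of order $\delta^{-1/2}$. The cause is a periodic force of amplitude $b$ which the mesh exerts on a wall. The corresponding energy barrier is exponentially small, but it has to be climbed about $1/\Delta x$ times.

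The description of switching by nucleation and propagation of walls is due to E, Ren and Vanden-Eijnden \cite{ERV}; see also \cite{FHS}. It predicts the first formula in \eqref{eq:main}. Upper bounds were constructed by Kohn, Otto, Reznikoff and Vanden-Eijnden \cite{KORV}, and Section \ref{sec:upper} adapts their construction to the mesh. Matching lower bounds for the undiscretized problem are proved in \cite{KRT,TW} in the scaling $T\sim1/\delta$, where the number of walls is bounded. In our case it tends to infinity. The error estimates for minimum action methods in \cite{WYZ,HJS,Jin} concern time discretization of a fixed system. For the static energy, Braides and Yip \cite{BY} show that $\Delta x/\delta\to0$ does give the continuum limit. Pinning of layers in the uncontrolled lattice equation is studied in \cite{Layers}. The action of one particle in a rapidly oscillating potential is homogenized in \cite{DFM}, and the integral in \eqref{eq:main} comes from a cell problem of that kind.

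For finite differences the barrier is known as the Peierls-Nabarro barrier, and its exponent is familiar from formal and numerical work \cite{FK,KC,LKP}. We need a proof, and we need it for finite elements. Ours works on a band of frequencies, as Jenkinson and Weinstein \cite{JW} do for an upper bound in the discrete Schr\"odinger equation. Equation \eqref{eq:inner} is a Borel transformed inner equation, as in the theory of separatrix splitting \cite{Gelfreich}, and the use of positivity to show that a constant like $\Theta$ is nonzero goes back to arguments such as those in \cite{Suris,IP}. Wall positions are defined by an orthogonality condition, in the manner of \cite{CP}.

\emph{Notation:} The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. From now on primes on functions of $x$ denote space derivatives, and dots denote time derivatives. We write $\jb k=1+|k|$. A small number $\eps>0$ is fixed throughout, and is sent to zero last. The symbol $o(\cdot)$ refers to $\delta,\kappa\to0$. Constants $C,c>0$ may depend on $T$ and $\eps$, except that a constant multiplying a power of $\eps$ is absolute.

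\emph{Outline:} Section \ref{sec:prelim} rescales the problem and constructs discrete walls. The force on such a wall is computed in Section \ref{sec:force}. Sections \ref{sec:upper} and \ref{sec:lower} bound $\bar u$ from above and below, and the conclusions are drawn in Section \ref{sec:mesh}.

\section{Preliminaries}\label{sec:prelim}

We divide $x$ and $t$ by $\delta$ and keep their names. The interval then has length $L=1/\delta$, the final time is $\TT=T/\delta$, and the mesh size is $\kappa$. Let $\VV$ be the continuous functions on $\R$ which are linear between the nodes $j\kappa$, and $\VV_0$ those which vanish outside $(0,L)$. Put
\begin{equation*}
E_\Omega(\varphi)=\int_\Omega\Big(\frac12\varphi'^2+V(\varphi)\Big)dx,
\end{equation*}
and omit $\Omega$ when it is $(0,L)$ or $\R$. For $\varphi\in\VV_0$ define $f\in\VV_0$ by $(f,v)=E'(\varphi)v$ for all $v\in\VV_0$. Then $\bar u$ is the infimum of
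\begin{equation}\label{eq:value}
S(\varphi)+K\delta\|\varphi(\TT)-I\varphi_-\|^2,\qquad S(\varphi)=\frac12\int_0^\TT\|\alpha\|^2dt,\quad\alpha=\dot\varphi+f,
\end{equation}
over $\varphi\in H^1(0,\TT;\VV_0)$ with $\varphi(0)=I\varphi_+$. Since $0\le\varphi_+\le1$, $E(\varphi_+)\le C$ and $\varphi_+''=V'(\varphi_+)$, we have
\begin{equation}\label{eq:ends}
\|\varphi_+-1\|_{H^2(0,L)}+E(I\varphi_+)\le C.
\end{equation}

In one dimension $((I\phi)',v')=(\phi',v')$ for $v\in\VV$. For $\phi\in H^2_{\rm loc}$ and piecewise linear test functions $v$ this gives
\begin{equation}\label{eq:residual}
E'(I\phi)v=(\RR(\phi),v),\qquad\RR(\phi)=-\phi''+V'(I\phi).
\end{equation}
Conversely, given $\varphi\in\VV_0$, the solution $\tilde\varphi\in H^2\cap H_0^1(0,L)$ of
\begin{equation}\label{eq:lift}
-\tilde\varphi''+V'(\varphi)=f
\end{equation}
satisfies $I\tilde\varphi=\varphi$. If $\Omega=(x_-,x_+)$ has nodes as endpoints, it follows that
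\begin{equation}\label{eq:energy}
\frac d{dt}E_\Omega(\varphi)=\int_\Omega f\dot\varphi\,dx+\big[\tilde\varphi'\dot\varphi\big]_{x_-}^{x_+}.
\end{equation}

\begin{lemma}\label{lem:local}
For small $\kappa$, all $\varphi\in\VV_0$ and all $x_0\in[1,L-1]$,
\begin{equation*}
\|\tilde\varphi\|^2_{H^2(x_0-1,x_0+1)}\le C\Big(1+\int e^{-|x-x_0|}f^2dx\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $w=e^{-|x-x_0|}$ and test with $v=I(w\varphi^3)$. Then
\begin{equation*}
(\varphi',v')=(\varphi',(w\varphi^3)')\ge-\frac1{12}\int w\varphi^4dx.
\end{equation*}
On an element where $\varphi$ has nodal values $\xi,\eta$, the mean of $\varphi^3I(\varphi^3)$ is
\begin{equation*}
\frac1{20}\big(\xi^6+\eta^6+3(\xi+\eta)(\xi^5+\eta^5)+2\xi^2\eta^2(\xi^2+\xi\eta+\eta^2)\big)\ge\frac{\xi^6+\eta^6}{20}.
\end{equation*}
As $w$ varies by a factor $1+O(\kappa)$ on the element, $(\varphi^3,v)\ge c\int w\varphi^6$. Young's inequality now gives $\int w\varphi^6\le C(1+\int wf^2)$. This bounds $\varphi$ and, by \eqref{eq:lift}, $\tilde\varphi''$ locally in $L^2$, which proves the lemma.
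\end{proof}

The continuous wall is $Q(x)=\tanh(x/\sqrt2)$, with $E(Q)=\|Q'\|^2=c_0$. Fix $D$ and an even function $\psi\in C_c^\infty(-D+1,D-1)$ such that
\begin{equation*}
\psi\ge0,\qquad\|\psi-Q'\|\le\eps,\qquad Q(D-1)>0.9 .
\end{equation*}
We write $Q_s=Q(\cdot-s)$ and $\psi_s=\psi(\cdot-s)$. The operator $\LL=-d^2/dx^2+V''(Q)$ is nonnegative, and zero is an isolated simple eigenvalue with eigenfunction $Q'$. Hence
\begin{equation}\label{eq:coercive}
(\LL v,v)\ge c\|v\|_{H^1}^2\quad\text{if }(v,\psi)=0.
\end{equation}
The second solution of $\LL v=0$ grows like $e^{\sqrt2|x|}$. Variation of constants therefore shows that
\begin{equation}\label{eq:bordered}
(v,\lambda)\mapsto\big(\LL v-\lambda\psi,(v,\psi)\big)
\end{equation}
is an isomorphism from $H^2\times\R$ to $L^2\times\R$, when both function spaces carry the weight $\cosh x$. It also shows that
\begin{equation}\label{eq:halfline}
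\|e^{-x/2}v\|_{H^2(-D',\infty)}\le C\big(\|e^{-x/2}\LL v\|_{L^2(-D',\infty)}+|(v,\psi)|\big)
\end{equation}
for $D\le D'\le D+1$ and $v$ of bounded support. No boundary condition at $-D'$ is needed, because in this weighted space $\LL$ is onto and its kernel is spanned by $Q'$.

\begin{lemma}\label{lem:wall}
For small $\kappa$ there are $\tilde U_s$ and $\lambda(s)$, continuously differentiable in $s\in\R$, such that $U_s=I\tilde U_s$ satisfies
\begin{equation}\label{eq:wall}
-\tilde U_s''+V'(U_s)=\lambda(s)\psi_s,\qquad(U_s,\psi_s)=0.
\end{equation}
Both $\tilde U_s-Q_s$ and its $s$-derivative are $O(\kappa^2)$ in $H^2$ with the weight $\cosh(x-s)$. If $s$ is a node, then $U_s(s)=0$. The function $Z_s=\partial_sU_s$ is nonpositive on $(-\infty,s-D]$.
\end{lemma}

\begin{proof}
The operator $I-1$ has norm $O(\kappa^2)$ from weighted $H^2$ to weighted $L^2$. So $(Q_s,0)$ solves \eqref{eq:wall} up to $O(\kappa^2)$, and the linearization there differs by $O(\kappa^2)$ from a translate of \eqref{eq:bordered}. The implicit function theorem gives a locally unique solution with the stated bound. When $s$ is a node, uniqueness makes it odd about $s$. Differentiation in $s$ gives
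\begin{equation}\label{eq:Z}
-\partial_s\tilde U_s''+V''(U_s)Z_s=\lambda'\psi_s-\lambda\psi_s',\qquad(Z_s,\psi_s)=(U_s,\psi_s').
\end{equation}
The pair $(-Q_s',0)$ solves this up to $O(\kappa^2)$, which proves the second bound.

Let $x_0$ be the first node with $x_0\ge s-D$. Then $Z_s(x_0)<0$ for small $\kappa$. At the nodes to the left of $x_0$, the Galerkin form of \eqref{eq:Z} is a homogeneous three-term recurrence. Its off-diagonal coefficients are negative, and its row sums are positive since $V''(U_s)>0$ there. Thus $Z_s$ has no positive maximum to the left of $x_0$. It tends to zero at $-\infty$, so it is nonpositive there.
\end{proof}

\section{The force from the mesh}\label{sec:force}

In this section $\lambda(s)$ is computed to leading order. We use the transform $\hat v(k)=\frac1{2\pi}\int ve^{-ikx}dx$, which takes products to convolutions. The poles of $Q$ nearest to $\R$ are $\pm ia$, where $a=\pi/\sqrt2$. With $W=2-V''(Q)$,
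\begin{equation*}
\hat Q(k)=\frac{-i}{\sqrt2\sinh ak}\quad(k\ne0),\qquad\hat W(k)=\frac{3k}{\sinh ak}.
\end{equation*}
For $|r|\le1$ let $A_r\Psi=(1-|r|)\Psi+|r|\Psi(\cdot+\kappa\sgn r)$, and let $\mathsf M$ denote the mean in $r$ with respect to $(1-|r|)dr$. With $\Delta_\kappa$ the second difference quotient, put
\begin{equation*}
\FF(\Psi)=-\Delta_\kappa\Psi+\mathsf M\,V'(A_r\Psi).
\end{equation*}
For any profile $\Psi$, the sampled function $Y_s=I[\Psi(\cdot-s)]$ satisfies
\begin{equation}\label{eq:sampled}
E'(Y_s)v=\kappa\sum_j\FF(\Psi)(j\kappa-s)\,v(j\kappa)\quad\text{for }v\in\VV\cap H^1(\R).
\end{equation}
We first find a profile for which $\FF(\Psi)$ contains only frequencies above $k_*=3\pi/(2\kappa)$. The square of such a residual is negligible compared with $b$.

\begin{lemma}\label{lem:profile}
For small $\kappa$ there is a real odd function $v$, with $\hat v=0$ for $|k|>k_*$ and
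\begin{equation}\label{eq:vbound}
|\hat v(k)|\le C(\kappa\jb k)^{3/2}e^{-a|k|},
\end{equation}
such that the transform of $\FF(Q+v)$ vanishes for $|k|\le k_*$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Expand
\begin{align*}
\FF(Q+v)&=\FF(Q)+(2-\Delta_\kappa)v-Wv+\mathcal Pv+\mathcal N(v),\\
\mathcal Pv&=\mathsf M\big[(V''(A_rQ)-V''(Q))A_rv+(2-W)(A_rv-v)\big],\\
\mathcal N(v)&=\mathsf M\big[3(A_rQ)(A_rv)^2+(A_rv)^3\big].
\end{align*}
Let $\Gamma_0$ be the Fourier multiplier $(2+k^2)^{-1}$. Let $\Gamma$ be the multiplier which inverts $2-\Delta_\kappa$ for $|k|\le k_*$ and vanishes elsewhere. Then $|\Gamma|\le C\jb k^{-2}$ and $|\Gamma-\Gamma_0|\le C\kappa\jb k^{-1}$. It is enough to solve
\begin{equation}\label{eq:fixed}
(1-\Gamma_0W)v=(\Gamma-\Gamma_0)Wv-\Gamma\big(\FF(Q)+\mathcal Pv+\mathcal N(v)\big).
\end{equation}
We do so in the space $X$ of real odd functions with the norm
\begin{equation*}
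\|v\|_X=\operatorname*{ess\,sup}_k\frac{|\hat v(k)|}{w(k)},\qquad w(k)=\jb k^{3/2}e^{-(a-\sigma)|k|},\quad\sigma=\Lambda\kappa\le1.
\end{equation*}
The large number $\Lambda$ is fixed at the end, and until then no constant depends on it. For $k\ge0$ and $j=0,1,2$,
\begin{equation}\label{eq:conv}
\jb\xi^je^{-a|\xi|}w(k-\xi)\le C\jb k^jw(k)\cdot
\begin{cases}e^{-\sigma\xi},&0\le\xi\le k,\\ e^{-\dist(\xi,[0,k])},&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 2.} We show that $(1-\Gamma_0W)^{-1}$ is bounded on $X$, uniformly in $\sigma$. For $\xi\ge0$ we have $\hat W(\xi)e^{a\xi}\le6\xi+C$. Using \eqref{eq:conv} outside $[0,k]$, we get, uniformly in $\sigma$,
\begin{equation*}
\limsup_{|k|\to\infty}\frac{(\hat W*w)(k)}{(2+k^2)w(k)}\le6\int_0^1t(1-t)^{3/2}dt=\frac{24}{35}.
\end{equation*}
Let $\Pi$ be the projection on $|k|\ge k_0$. For a large fixed $k_0$, the operator $\Pi\Gamma_0W$ has norm at most $3/4$ both on $X$ and on $L^2$.

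On odd functions in $L^2$ the operator $1-\Gamma_0W=\Gamma_0\LL$ is invertible, since $\Gamma_0W$ is compact and $Q'$ is even. Let $y\in X$, and let $v$ be the odd $L^2$ solution of $v-\Gamma_0Wv=y$. Then $|\hat v|\le|\hat y|+C\|v\|$, so $\|(1-\Pi)v\|_X\le C\|y\|_X$. The Neumann series for
\begin{equation*}
v-\Pi\Gamma_0Wv=(1-\Pi)v+\Pi y
\end{equation*}
converges in both spaces, and gives $\|v\|_X\le C\|y\|_X$.

\emph{Step 3.} On the lines $|\operatorname{Im}x|=a-\jb k^{-1}$ we have $|Q|\le C\jb k$, $|Q'|\le C\jb k^2$ and $\|Q^{(j)}\|_{L^1}\le C\jb k^j$ for $1\le j\le4$. As a function of $\kappa$, the expression $\FF(Q)$ is even and vanishes at zero, and $\Delta_\kappa Q=\mathsf M\,Q''(\cdot+\kappa r)$. Taylor's formula in $\kappa$ and a shift of the contour give
\begin{equation*}
|\widehat{\FF(Q)}|\le C\kappa^2\jb k^4e^{-a|k|},\qquad|(V''(A_rQ)-V''(Q))^\wedge|\le C\kappa\jb k^2e^{-a|k|}.
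\end{equation*}
Also $|\widehat{A_rv}|\le|\hat v|$ and $|(A_rv-v)^\wedge|\le\kappa|k\hat v|$. Together with \eqref{eq:conv} this yields
\begin{equation*}
\|\Gamma\FF(Q)\|_X\le C\Lambda^{-1/2}\kappa^{3/2},\qquad\|(\Gamma-\Gamma_0)Wv\|_X+\|\Gamma\mathcal Pv\|_X\le C\Lambda^{-1}\|v\|_X.
\end{equation*}

\emph{Step 4.} Write $Q=Q^\flat+Q^\sharp$, where $\hat Q^\flat$ is $\hat Q$ times an even smooth cutoff which is supported in $(-1,1)$ and equals one near zero. Then $Q^\flat$ is bounded and $|\hat Q^\sharp|\le Ce^{-a|k|}$. Suppose that $|\hat v_j|\le w_j$, where each $w_j$ is $w$ or $e^{-a|k|}$. Split $\hat v_1$ and $\hat v_2$ into pieces supported on unit intervals, and apply the Cauchy-Schwarz inequality in $x$ to each product of pieces. This gives
\begin{equation}\label{eq:flat}
|(Q^\flat v_1v_2)^\wedge|\le Cw_1*w_2,
\end{equation}
and the same holds for translates of $Q^\flat$. Now
\begin{equation*}
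w*w+e^{-a|\cdot|}*w*w\le C\jb k^{7/2}w,\qquad w*w*w\le C\jb k^5w.
\end{equation*}
Hence $\Gamma\mathcal N$ has Lipschitz constant at most $C(\kappa^{-3/2}r_0+\kappa^{-3}r_0^2)$ on the ball of radius $r_0$ in $X$. Take $r_0=C_1\Lambda^{-1/2}\kappa^{3/2}$, with first $C_1$ and then $\Lambda$ large. The contraction principle solves \eqref{eq:fixed} in this ball. The solution lies in the range of $\Gamma$, and $e^{\sigma k_*}$ is a constant, so \eqref{eq:vbound} follows.
\end{proof}

In terms of the scaled frequencies $\zeta_j=\kappa k_j$, the cubic part of $\FF$ has the symbol
\begin{equation*}
m=2\operatorname{Re}\int_0^1(1-r)\prod_{j=1}^3(1-r+re^{i\zeta_j})\,dr .
\end{equation*}
With $\zeta_4=-\zeta_1-\zeta_2-\zeta_3$, expansion gives
\begin{equation*}
m=\frac25+\frac1{10}\sum_{j=1}^4\cos\zeta_j+\frac1{15}\sum_{j=2}^4\cos(\zeta_1+\zeta_j)
=\frac13+\frac23\prod_{j=1}^4\cos\frac{\zeta_j}2-\frac2{15}\prod_{j=1}^4\sin\frac{\zeta_j}2 .
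\end{equation*}
By the first expression, $m$ is a symmetric function of four variables whose sum lies in $2\pi\mathbb Z$. The product of cosines equals
\begin{equation*}
\frac14\Big(\cos\frac{\zeta_1+\zeta_2}2+\cos\frac{\zeta_1-\zeta_2}2\Big)\Big(\cos\frac{\zeta_1+\zeta_2}2+\cos\frac{\zeta_3-\zeta_4}2\Big).
\end{equation*}
The two brackets differ by at most $2$, so this is at least $-1/4$. Therefore
\begin{equation}\label{eq:mpos}
1/30\le m\le1.
\end{equation}
Define $\omega(\zeta)=4\sin^2(\zeta/2)$ and
\begin{equation*}
N(g)(\zeta)=\int_{\zeta_1+\zeta_2+\zeta_3=\zeta,\ \zeta_j\ge0}m\,g(\zeta_1)g(\zeta_2)g(\zeta_3)\,d\zeta_1d\zeta_2.
\end{equation*}
From now on $\Psi=Q+v$ is the profile in Lemma \ref{lem:profile}. For $k>0$ we define the real function $g_\kappa$ by $g_\kappa(\kappa k)=\sqrt2+ie^{ak}\hat v(k)$.

\begin{lemma}\label{lem:inner}
For $k\ge4$,
\begin{equation}\label{eq:Fhat}
i\kappa^2e^{ak}\widehat{\FF(\Psi)}(k)=\big(\omega g_\kappa-N(g_\kappa)\big)(\kappa k)+O(\kappa^2k).
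\end{equation}
On $(0,3\pi/2]$ the functions $g_\kappa$ converge boundedly and pointwise to the unique bounded solution of
\begin{equation}\label{eq:inner}
\omega g=N(g),\qquad g(\zeta)=\sqrt2+O(\zeta^{3/2}),
\end{equation}
and this solution is positive.
\end{lemma}

\begin{proof}
\emph{Step 1.} Insert $\Psi=Q^\flat+y$ in the cubic term, where $y=Q^\sharp+v$ and $|\hat y|\le Ce^{-a|k|}$. Terms with one factor $Q^\flat$ have transforms $O(ke^{-ak})$ by \eqref{eq:flat}. A product of two translates of $Q^\flat$ is one plus an integrable function with spectrum in $[-2,2]$, so terms with two such factors contribute $O(e^{-ak})$. Terms with three factors contribute nothing for $k\ge4$. Finally,
\begin{equation*}
e^{ak}\hat y(k)=-ig_\kappa(\kappa k)1_{k>0}+O(e^{-2a|k|})\quad\text{on }\R,
\end{equation*}
and multiplication by $e^{ak}$ distributes over convolutions. So the transform of the cubic term is $e^{-ak}(i\kappa^{-2}N(g_\kappa)(\kappa k)+O(k))$. Adding the linear terms gives \eqref{eq:Fhat}.

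\emph{Step 2.} By \eqref{eq:vbound} and \eqref{eq:Fhat}, on $(0,3\pi/2]$ we have $|g_\kappa-\sqrt2|\le C(\kappa+\zeta)^{3/2}$ and $\omega g_\kappa-N(g_\kappa)\to0$. Let $d=\limsup|g_{\kappa_n}-g_{\kappa_n'}|$ along two sequences tending to zero. Then $d\le C\zeta^{3/2}$, and Fatou's lemma gives
\begin{equation*}
\omega(\zeta)d(\zeta)\le3(\sqrt2+C\zeta^{3/2})^2\int_0^\zeta(\zeta-\xi)d(\xi)\,d\xi.
\end{equation*}
Since $6\int_0^\zeta(\zeta-\xi)\xi^{3/2}d\xi=\frac{24}{35}\zeta^{7/2}$, the supremum of $d/\zeta^{3/2}$ over a short interval $(0,\zeta_0)$ is at most $3/4$ of itself. Thus $d=0$ there, and on all of $(0,3\pi/2]$ by Gr\"onwall's lemma. This proves convergence to a solution of \eqref{eq:inner}, and the same argument gives uniqueness. The equation shows that $g$ is continuous. It is positive near zero, and by \eqref{eq:mpos} it cannot have a first zero.
\end{proof}

The constant in \eqref{eq:rho} is
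\begin{equation}\label{eq:Theta}
\Theta=2\pi^2\int_{\zeta_1+\dots+\zeta_4=2\pi,\ 0\le\zeta_j\le\pi}m\prod_{j=1}^4g(\zeta_j)\,d\zeta_1d\zeta_2d\zeta_3 .
\end{equation}
It is positive by \eqref{eq:mpos} and Lemma \ref{lem:inner}. Note that $b=\Theta\kappa^{-4}e^{-2\pi a/\kappa}$.

\begin{thm}\label{thm:force}
Let $F(s)=-b\sin(2\pi s/\kappa)$. As $\kappa\to0$, uniformly in $s$,
\begin{equation*}
E'(U_s)Z_s=F(s)+o(b),\qquad\lambda(s)=-\frac{F(s)}{(\psi,Q')}+o(b).
\end{equation*}
\end{thm}

\begin{proof}
\emph{Step 1.} We first treat $Y_s=I[\Psi(\cdot-s)]$. By \eqref{eq:Fhat}, the transform of $\FF(\Psi)$ is bounded by $Ck^2e^{-a|k|}1_{|k|>k_*}$. Hence, for small $\kappa$,
\begin{equation}\label{eq:small}
\|\FF(\Psi)\|_{H^2}\le b^{2/3}.
\end{equation}
The function $H=\FF(\Psi)\Psi'$ is odd, and $|\hat H|\le C\jb k^4e^{-a|k|}$. By \eqref{eq:sampled} and Poisson summation,
\begin{equation}\label{eq:Poisson}
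\begin{split}
E'(Y_s)\partial_sY_s&=-2\pi\sum_n\hat H(2\pi n/\kappa)e^{-2\pi ins/\kappa}\\
&=4\pi i\hat H(2\pi/\kappa)\sin(2\pi s/\kappa)+o(b).
\end{split}
\end{equation}
For $k>0$ we have $\widehat{\Psi'}(k)=ke^{-ak}g_\kappa(\kappa k)+O(e^{-2ak})$. In the convolution which gives $\hat H(2\pi/\kappa)$, frequencies outside $[0,2\pi/\kappa]$ contribute $O(\kappa^2b)$. Extend $g$ by $\sqrt2$ beyond $3\pi/2$, so that $g_\kappa\to g$ on $(0,\infty)$. Lemma \ref{lem:inner} then gives
\begin{equation*}
i\kappa^4e^{2\pi a/\kappa}\hat H(2\pi/\kappa)\to\int_0^{2\pi}\big(\omega g-N(g)\big)(\zeta)\,(2\pi-\zeta)g(2\pi-\zeta)\,d\zeta.
\end{equation*}

By symmetrization this limit equals $\pi J_2-\frac\pi2J_4$. Here $J_2=\int_0^{2\pi}\omega(\zeta)g(\zeta)g(2\pi-\zeta)d\zeta$, and $J_4$ is the integral in \eqref{eq:Theta} without the restrictions $\zeta_j\le\pi$. At most one $\zeta_j$ can exceed $\pi$, so by \eqref{eq:inner},
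\begin{equation*}
J_4=\frac\Theta{2\pi^2}+4\int_0^\pi N(g)(\zeta)g(2\pi-\zeta)\,d\zeta=\frac\Theta{2\pi^2}+2J_2.
\end{equation*}
The limit is thus $-\Theta/(4\pi)$, and \eqref{eq:Poisson} becomes $E'(Y_s)\partial_sY_s=F(s)+o(b)$.

\emph{Step 2.} Since $\Psi$ is odd, $(Y_s,\psi_s)=O(\kappa^2)$. So there is $s'=s+O(\kappa^2)$ with $(Y_{s'},\psi_s)=0$, and $F(s')=F(s)+O(\kappa b)$. The difference $y=U_s-Y_{s'}$ is orthogonal to $\psi_s$, which implies $E'(U_s)y=0$. Both $U_s$ and $Y_{s'}$ are uniformly close to $Q_s$. Hence \eqref{eq:coercive}, \eqref{eq:sampled} and \eqref{eq:small} give
\begin{equation*}
c\|y\|_{H^1}^2\le\big(E'(U_s)-E'(Y_{s'})\big)y\le Cb^{2/3}\|y\|.
\end{equation*}
Let $z=\partial_{s'}Y_{s'}$. Differentiating \eqref{eq:sampled} shows that $|E''(Y_{s'})[z,y]|\le Cb^{2/3}\|y\|$. Therefore
\begin{equation*}
\lambda(s)(\psi_s,z)=E'(U_s)z=E'(Y_{s'})z+O(b^{4/3})=F(s)+o(b).
\end{equation*}
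Both $(\psi_s,z)$ and $(\psi_s,Z_s)$ tend to $-(\psi,Q')$, and $E'(U_s)Z_s=\lambda(s)(\psi_s,Z_s)$. The two formulas follow.
\end{proof}

\section{Upper bound for the value}\label{sec:upper}

The following quantities are used in the rest of the paper:
\begin{equation*}
q=\frac{2c_0}{\sqrt\TT},\quad p=q+b,\quad R=\log^2\frac1p,\quad G=\frac2\pi\int_0^{\pi/2}\sqrt{q^2+b^2\sin^2\theta}\,d\theta.
\end{equation*}
Thus $G$ is the mean of $\sqrt{q^2+F^2}$, and $p/3\le G\le p$. We have $p\to0$ and $pL\ge c\sqrt L$. The number $e^{-cR}$ is smaller than every power of $p$, while $R$ grows more slowly than every positive power of $1/p$ or $L$.

\begin{thm}\label{thm:upper}
Let $T$ be fixed and $\delta,\kappa\to0$. There are paths from $I\varphi_+$ to $I\varphi_-$ with $S\le(1+o(1))GL$. In particular $\bar u\le(1+o(1))GL$, uniformly in $K$.
\end{thm}

\begin{proof}
We construct a path $\phi$ in $H^2\cap H_0^1$ and take $\varphi=I\phi$. By \eqref{eq:residual}, $S(\varphi)$ is at most $\frac12\iint(I\dot\phi+\RR(\phi))^2$, which we call the cost of $\phi$. Let
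\begin{equation*}
\check U_s=\sgn(x-s)+\chi\Big(\frac{x-s}R\Big)\big(\tilde U_s-\sgn(x-s)\big),
\end{equation*}
where $\chi\in C_c^\infty(-\frac12,\frac12)$ equals one near zero. The truncation changes $\tilde U_s$ and its $s$-derivative by $O(e^{-cR})$ in $H^2$.

\emph{Step 1.} We move one wall. Let $\bar q=q+\sqrt\eps\,b$ and $\phi=\pm\check U_{s(t)}$, where $s$ is monotone and
\begin{equation*}
c_0|\dot s|=\sqrt{\bar q^2+F(s)^2}.
\end{equation*}
By Lemma \ref{lem:wall} and Theorem \ref{thm:force}, $I\dot\phi+\RR(\phi)$ is within $C\eps p$ of $\mp(\dot s+F/c_0)Q_s'$ in $L^2$. The cost per unit time is therefore at most
\begin{equation*}
\frac{(c_0\dot s+F)^2}{2c_0}+C\eps p^2=|\dot s|\sqrt{\bar q^2+F^2}+F\dot s-\frac{\bar q^2}{2c_0}+C\eps p^2.
\end{equation*}
Here $F$ has mean zero and $c_0|\dot s|\ge\sqrt\eps\,p$. A journey of length $\ell\ge1$ and duration $t$ thus costs at most
\begin{equation}\label{eq:journey}
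(G+C\sqrt\eps\,p)\ell-\frac{q^2t}{2c_0}.
\end{equation}
The mean speed $\bar v$ satisfies $\bar q/c_0\le\bar v\le Cp$, and $|\ell-\bar vt|\le\kappa$. A wall at rest costs $O(p^2)$ per unit time.

\emph{Step 2.} We create a pair of walls around a point $z$. Put $\Phi_d=1+\check U_{z+d}-\check U_{z-d}$. We claim that there is a path from $1$ to $\Phi_R$, of duration $O(R^3)$ and equal to one for $|x-z|\ge2R$, with
\begin{equation}\label{eq:uphill}
\frac12\iint\big(I\dot\phi-\RR(\phi)\big)^2\le\eps.
\end{equation}
The identity
\begin{equation}\label{eq:cubic}
V'(1+\xi-\eta)-V'(\xi)+V'(\eta)=3(1+\xi)(\xi-\eta)(1-\eta)
\end{equation}
gives $\|\RR(\Phi_d)\|\le C(p+e^{-d})$. If $d$ increases from a fixed $d_0$ to $R$ with $\dot d=d^{-2}$, the contribution to \eqref{eq:uphill} is at most $C/d_0+o(1)$.

It remains to reach $\Phi_{d_0}$, which is within $o(1)$ of $w_0=1+Q_{z+d_0}-Q_{z-d_0}$ in $H^2$. By \eqref{eq:cubic}, $w_0$ is a subsolution of $\dot w=w''-V'(w)$ on $\R$. The solution starting from it increases to a stationary solution between $w_0$ and $1$, which must be $1$. The convergence holds in $L^2$ by dominated convergence, and in $H^2$ by parabolic regularity. Reverse a long finite piece of this orbit and cut it off at distance $R$ from $z$. It then contributes $o(1)$ to \eqref{eq:uphill}. Join its ends to $1$ and to $\Phi_{d_0}$ by straight segments of unit duration. The first contributes little if the piece is long, and the second at most $Ce^{-2d_0}+o(1)$. Taking $d_0$ large proves the claim.

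Since $(\RR(\phi),I\dot\phi)=\frac d{dt}E(I\phi)$, the cost of this path is at most $\eps+2E(I\Phi_R)=4c_0+\eps+o(1)$. Reversing both time and sign gives a path from $-\Phi_R$ to $-1$ of cost at most $\eps$.

\emph{Step 3.} Let
\begin{equation*}
n=\Big\lceil\frac L{2(1-\eps)\bar v\TT}\Big\rceil,\qquad\ell=\frac{L-6R}{2n},\qquad z_j=3R+j\ell\quad(0\le j\le2n).
\end{equation*}
Then $n\to\infty$, $n\le qL$ and $\ell=(1-\eps+o(1))\bar v\TT\gg R$.

First pass linearly, in unit time, from $\varphi_+$ to the function which equals $\check U_0$ near $0$, $-\check U_L$ near $L$, and one in between. By \eqref{eq:ends} this costs $O(1)$. Keeping the two boundary layers in place costs $O(p^2\TT)=o(pL)$. Next create a pair around each $z_j$ with $j$ odd, and move each of the $2n$ walls outwards a distance $\ell-2R$. This takes time $(1-\eps+o(1))\TT$. The arrival times differ by at most $2\kappa/\bar v$, so waiting costs $o(1)$ per wall. Remove the pairs around $z_2,z_4,\dots,z_{2n-2}$. The state now equals $-1$ except within distance $5R$ of the boundary, and a linear passage to $\varphi_-$ in unit time costs $O(R)$. Spare time is spent before the walls are created.

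Since $q^2\TT/(2c_0)=2c_0$, Step 2 and \eqref{eq:journey} bound the total cost by
\begin{equation*}
2n\big(2c_0+(G+C\sqrt\eps\,p)\ell-2c_0+C\eps\big)+o(pL)\le(1+C\sqrt\eps)GL.
\end{equation*}
As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Lower bound for the value}\label{sec:lower}

A general path may contain many interacting walls, and we do not try to follow them all. We follow only the first wall to enter a region where $\varphi$ is still close to one. Such a wall has no neighbor close ahead, and a neighbor behind it can only pull it back. Its motion therefore costs, to leading order, at least as much as that of an isolated wall. Each local minimum of the arrival time is in turn charged for the creation of two walls. The two costs are collected on disjoint parts of $(0,L)$.

In this section $K\ge1/\delta$, and $\varphi$ is a path for which \eqref{eq:value} is at most $2GL$. By \eqref{eq:energy} and \eqref{eq:ends},
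\begin{equation}\label{eq:apriori}
\int_0^\TT\big(\|\dot\varphi\|^2+\|f\|^2\big)dt+\|\varphi(0)-1\|^2+\|\varphi(\TT)+1\|^2\le CpL,
\end{equation}
with an absolute constant. A \emph{block} is an interval $B=[jR,(j+1)R]\subset[0,L]$. Let $B^*$ be the concentric interval of length $3R$, and put
\begin{equation*}
|v|_B^2=\int_0^Le^{-\dist(x,B^*)}v^2dx,\qquad\text{so that}\quad\sum_B|v|_B^2\le C\|v\|^2.
\end{equation*}
The block is \emph{quiet} if $B^*\subset[R,L-R]$ and
\begin{equation}\label{eq:quiet}
\int_0^\TT\big(|\dot\varphi|_B^2+|f|_B^2\big)dt+|\varphi(0)-1|_B^2+|\varphi(\TT)+1|_B^2\le\sqrt p.
\end{equation}
By \eqref{eq:apriori}, the number of other blocks is $O(\sqrt pL)=o(L/R)$.

Let $\mu(x,t)=(\varphi(t),\psi(\cdot-x))$. On a quiet block $B$, this function is positive at $t=0$ and negative at $t=\TT$. Let $\tau_B$ be the first time at which it has a zero in $B$.

Statements about limits below refer to arbitrary sequences of parameters, paths, blocks, points and times. The resulting $o(1)$ terms are therefore uniform. A \emph{limit at $(x,t)$} is a subsequential limit of $\varphi(x+\cdot,t)$ in $L^2_{\rm loc}(\R)$. Points of an interval are called \emph{deep} if their distance to its endpoints tends to infinity.

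\begin{lemma}\label{lem:limits}
Let $B$ be quiet.
\begin{enumerate}
\item[(i)] Limits exist for all $x\in B^*$ and all $t$. Each is $\pm1$, a translate of $\pm Q$, or a periodic function with mean zero and modulus less than one. If $|f(t)|_B\le1$, the convergence is locally uniform.
\item[(ii)] Let $t\le\tau_B$, and let $\mu(\cdot,t)\ge0$ on an interval $J$ with $B\subset J\subset B^*$. Then the limit at deep points of $J$ is $1$. If $\mu(\cdot,t)$ vanishes at the left endpoint of $J$, the limit there is $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:quiet} there is a time $t'$ with $|t-t'|\le1$ and $|f(t')|_B\le p^{1/4}$, and then $|\varphi(t)-\varphi(t')|_B\le p^{1/4}$. By Lemma \ref{lem:local} and \eqref{eq:lift}, limits at $(x,t')$ exist and solve $\phi''=V'(\phi)$ on $\R$. The solutions defined on all of $\R$ are those listed, with zero counted as periodic. If $|f(t)|_B\le1$, Lemma \ref{lem:local} applies at time $t$ as well. This proves (i).

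At deep points of $J$ a limit $\phi$ satisfies $\phi*\psi\ge0$, so $\phi=1$ or $\phi*\psi\equiv0$. In particular $\mu$ cannot take the value $\frac12\int\psi$ at deep points. This applies to the midpoint of $B$ at all times up to $t$, and to the segment from the midpoint to any deep point at time $t$. Initially $\mu$ is close to $\int\psi$. By continuity $\mu>\frac12\int\psi$ at deep points, and so $\phi=1$.

At the left endpoint, $\phi*\psi$ vanishes at zero and is nonnegative on $[0,\infty)$. Hence $\phi=Q$ or $\phi*\psi\equiv0$. In the second case the first point of $J$ where $\mu=\frac12\int\psi$, which lies before the midpoint of $B$, would be deep. This is impossible.
\end{proof}

Suppose that $B$ and its right neighbor $B'$ are quiet, and that $t\le\tau_{B'}$. The largest zero $s$ of $\mu(\cdot,t)$ in $B$, if there is one, is called the \emph{front}. Lemma \ref{lem:limits}(ii), applied to $B'$ and $J=[s,\max B']$, shows that the limit at $(s,t)$ is $Q$. In particular
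\begin{equation}\label{eq:simple}
\mu'(s,t)=(\psi,Q')+o(1)=c_0+O(\eps).
\end{equation}

\begin{lemma}\label{lem:onesided}
If $s$ is the front in $B$ and $|f|_B\le p^{2/3}$, then
\begin{equation*}
(f,\psi_s)\le-F(s)+2\eps|f|_B+o(p).
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $v=\varphi-U_s$ and $\tilde v=\tilde\varphi-\tilde U_s$, so that $v=I\tilde v$ and $(v,\psi_s)=0$. By Lemma \ref{lem:limits}, $|\varphi|\le1+o(1)$ on $B^*$, and $v\to0$ uniformly on $(s-D-1,s+3R/4)$. By Lemma \ref{lem:local}, $\tilde v$ is bounded in $H^2$ on unit intervals in $B^*$. Subtracting \eqref{eq:wall} from \eqref{eq:lift} gives
\begin{equation*}
-\tilde v''+V''(Q_s)\tilde v=f-\lambda\psi_s+r.
\end{equation*}
Where $v\to0$ we have $|r|\le o(1)|v|+C|\tilde v-v|$, and hence $\|r\|\le o(1)\|\tilde v\|_{H^2}$ on each element.

Cut $\tilde v$ off between $s+R/2$ and $s+R/2+1$, and apply \eqref{eq:halfline}, translated by $s$, with $s-D'$ a node. The terms $r$ and $(\tilde v,\psi_s)=(\tilde v-v,\psi_s)$ are absorbed in the left hand side, and the cutoff contributes $O(e^{-R/4})$. We obtain
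\begin{equation}\label{eq:ahead}
\int_{s-D}^{s+R/2}e^{-(x-s)}v^2dx\le C\big(|f|_B+b+e^{-R/4}\big)^2\le Cp^{4/3}.
\end{equation}

\emph{Step 2.} Let $\check Z=I(\chi Z_s)$, where the cutoff $\chi\ge0$ equals one for $|x-s|\le R/3$ and zero for $|x-s|\ge R/3+1$. Since $V'$ is cubic,
\begin{equation*}
(f,\check Z)=E'(U_s)\check Z+E''(U_s)[v,\check Z]+\int(2U_s+\varphi)v^2\check Z\,dx.
\end{equation*}
The first term equals $\lambda(\psi_s,Z_s)=F(s)+o(b)$, by Theorem \ref{thm:force}. By \eqref{eq:Z} and $(v,\psi_s)=0$, the second is $-\lambda(\psi_s',v)+O(e^{-cR})=o(p)$. In the third, the part over $x>s-D$ is $O(p^{4/3})$ by \eqref{eq:ahead}. For $x<s-D$ the function $v$ need not be small. There, however, $2U_s+\varphi<0$ and $\check Z\le0$, so the integrand is nonnegative. Thus $(f,\check Z)\ge F(s)-o(p)$. The function $\check Z+\psi_s$ is supported in $B^*$ and has norm at most $2\eps$, which finishes the proof.
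\end{proof}

By passing to subsequences it suffices to treat two cases. If $b/q$ is bounded we put $\hat q=q$, and if $b/q\to\infty$ we put $\hat q=0$. In both cases the mean of $\sqrt{\hat q^2+F^2}$ is $(1+o(1))G$.

\begin{lemma}\label{lem:crossing}
Let $B,B',B''$ be consecutive quiet blocks, in either direction, with $\tau_B\le\tau_{B'}\le\tau_{B''}$. For small $\delta$ and $\kappa$,
\begin{multline*}
(1-C\eps)GR\le\frac12\int_0^\TT\!\!\int_B\alpha^2dx\,dt+\frac{\hat q^2}{2c_0}(\tau_{B'}-\tau_B)\\
+C\eps\int_0^\TT\big(|\dot\varphi|_B^2+|f|_B^2\big)dt.
\end{multline*}
\end{lemma}

\begin{proof}
By reflection we may assume that the blocks go from left to right. At time $\tau_{B'}$ there is a front in $B'$. Since $\mu\ge0$ on $B'$, \eqref{eq:simple} places it at the common endpoint of $B$ and $B'$. At earlier times $\mu>0$ on $B'$. By \eqref{eq:simple} and the implicit function theorem, this zero can be followed backwards in time, as the front $s(t)$ in $B$, until it reaches the left endpoint of $B$. That happens no earlier than $\tau_B$. The function $s$ is absolutely continuous, and
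\begin{equation}\label{eq:sdot}
\mu'(s,t)\dot s=-(\dot\varphi,\psi_s)=-(\alpha,\psi_s)+(f,\psi_s).
\end{equation}

Put $\tilde F=F-\eps p$ and $P=\tilde F+\sqrt{\hat q^2+\tilde F^2}$. Then $0\le P\le Cp$, and $P$ solves the Hamilton-Jacobi equation $P^2-2P\tilde F=\hat q^2$. Consider the times at which $\dist(s,\partial B)\ge D$.

If $|f|_B\le p^{2/3}$, then \eqref{eq:sdot} and Lemma \ref{lem:onesided} give $\mu'\dot s\le\beta-\tilde F(s)$, where $\beta=\|\psi\|\,\|\alpha\|_{L^2(B)}+2\eps|f|_B$. Since $P(\beta-\tilde F)\le\frac12(\beta^2+\hat q^2)$, we get from \eqref{eq:simple} that
\begin{equation}\label{eq:calibration}
P(s)\dot s\le(1+C\eps)\Big(\frac12\|\alpha\|^2_{L^2(B)}+\frac{\hat q^2}{2c_0}\Big)+C\eps\big(|\dot\varphi|_B^2+|f|_B^2\big).
\end{equation}
If $|f|_B>p^{2/3}$, then $P|\dot s|\le Cp|\dot\varphi|_B\le Cp^{1/3}|f|_B|\dot\varphi|_B$, and \eqref{eq:calibration} holds again.

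Integrate \eqref{eq:calibration} over the times considered. By the chain rule, the left hand side gives the integral of $P$ over an interval of length $R-2D$. This is at least $(1-C\eps)GR$.
\end{proof}

By \eqref{eq:quiet}, each quiet block contains a node $x_B$, within distance one of its midpoint, such that
\begin{equation}\label{eq:node}
\int_0^\TT\dot\varphi(x_B,t)^2dt\le C\sqrt p.
\end{equation}

\begin{lemma}\label{lem:nucleation}
Assume that $b/q$ is bounded. Let $B^-,B,B^+$ be distinct quiet blocks, in this order but not necessarily adjacent, with $\tau_B\le\tau_{B^\pm}$. Then $\Omega=(x_{B^-},x_{B^+})$ satisfies
\begin{equation*}
\frac12\int_0^\TT\!\!\int_\Omega\alpha^2dx\,dt\ge4c_0-2E_\Omega(\varphi(0))-o(1).
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for $t\le\tau_B$,
\begin{equation}\label{eq:slope}
|\tilde\varphi'(x_{B^\pm},t)|\le C\big(|f|_{B^\pm}+e^{-R/8}\big).
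\end{equation}
If $|f|_{B^\pm}\ge1$ this follows from Lemma \ref{lem:local}. Otherwise Lemma \ref{lem:limits} shows that $\varphi\to1$ uniformly within distance $R/3$ of $x_{B^\pm}$. There $y=\tilde\varphi-1$ solves $-y''+2y=f+r$, with $\|r\|\le o(1)\|y\|_{H^2}$ on each element. Cut $y$ off at distance $R/4$, and invert $2-d^2/dx^2$ in the space with weight $1/\cosh((x-x_{B^\pm})/2)$. This gives \eqref{eq:slope}.

In the present case $\sqrt\TT\le C/p$. By \eqref{eq:quiet}, \eqref{eq:node} and \eqref{eq:slope}, the integral over $(0,\tau_B)$ of the boundary term in \eqref{eq:energy} is therefore $o(1)$. Since $\frac12\alpha^2\ge2f\dot\varphi$,
\begin{equation*}
\frac12\int_0^{\tau_B}\!\!\int_\Omega\alpha^2dx\,dt\ge2E_\Omega(\varphi(\tau_B))-2E_\Omega(\varphi(0))-o(1).
\end{equation*}

\emph{Step 2.} At time $\tau_B$ the limit at both ends of $\Omega$ is $1$. At a zero of $\mu$ in $B$, every limit is periodic or $\pm Q$. In the first case $E_\Omega(\varphi(\tau_B))\to\infty$. In the second, $\varphi$ passes within $\Omega$ from $1+o(1)$ to $-1+o(1)$ and back. As $\frac12\varphi'^2+V\ge\sqrt{2V}|\varphi'|$ and $\int_{-1}^1\sqrt{2V}=c_0$, we get $E_\Omega(\varphi(\tau_B))\ge2c_0-o(1)$.
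\end{proof}

\begin{thm}\label{thm:lower}
Let $T$ be fixed, $K\ge1/\delta$ and $\delta,\kappa\to0$. Then $\bar u\ge(1-o(1))GL$.
\end{thm}

\begin{proof}
\emph{Step 1.} List the quiet blocks from left to right as $B_1,B_2,\dots$, and write $\tau_i=\tau_{B_i}$. Call $i$ a \emph{valley} if $\tau_{i-1}>\tau_i\le\tau_{i+1}$, and let $\nu$ be the number of valleys. We count zero increments as positive. Between valleys the sequence first rises and then falls. So its increments change sign at most $2\nu+1$ times, and
\begin{equation}\label{eq:variation}
\sum_i|\tau_{i+1}-\tau_i|\le2\TT(\nu+1).
\end{equation}

At a valley, $B_i$ cannot be adjacent to both $B_{i-1}$ and $B_{i+1}$. If it were, $\mu(\cdot,\tau_i)$ would be nonnegative on $B_i^*$ and vanish at a deep point, contrary to Lemma \ref{lem:limits}. Each valley is thus next to a block which is not quiet, and $\nu=o(L/R)$.

\emph{Step 2.} Call $B_i$ \emph{regular} if $B_{i-2},\dots,B_{i+2}$ are adjacent and the four increments between them have the same sign. By Step 1 there are $(1-o(1))L/R$ regular blocks. Let $S_{\rm reg}$ be the part of $S(\varphi)$ coming from them. Apply Lemma \ref{lem:crossing} to each, in the direction in which $\tau_i$ increases. No increment is used twice. Summing, and using \eqref{eq:apriori} and \eqref{eq:variation}, we find
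\begin{equation}\label{eq:sum}
(1-C\eps)GL\le S_{\rm reg}+\frac{\hat q^2\TT}{c_0}(\nu+1).
\end{equation}
If $\hat q=0$, this already gives $S(\varphi)\ge(1-C\eps)GL$.

\emph{Step 3.} If $\hat q=q$, the last term in \eqref{eq:sum} is $4c_0(\nu+1)$. Apply Lemma \ref{lem:nucleation} to $B_{i-1},B_i,B_{i+1}$ for each valley $i$. The resulting intervals $\Omega$ are disjoint from each other and from the regular blocks. By \eqref{eq:ends},
\begin{equation*}
(4c_0-o(1))\nu\le S(\varphi)-S_{\rm reg}+C.
\end{equation*}
Since $GL\to\infty$, \eqref{eq:sum} again gives $S(\varphi)\ge(1-C\eps)GL$ for small $\delta$ and $\kappa$. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{The mesh condition}\label{sec:mesh}

We return to the original variables and combine the two bounds.

\begin{thm}\label{thm:main}
Let $T>0$ be fixed. If $\delta\to0$ and $\kappa=\Delta x/\delta\to0$, then \eqref{eq:main} holds uniformly in $K\ge1/\delta$, with $\rho$ and $\Theta$ given by \eqref{eq:rho} and \eqref{eq:Theta}.
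\end{thm}

\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower} give $\bar u=(1+o(1))GL$. Since $qL=2c_0/\sqrt{\delta T}$ and $\rho=b/q$, it remains to show that $u=(1+o(1))qL$. The value $u$ does not depend on the mesh. For each $\delta$ and $K$, use \eqref{eq:Sandberg} to choose an auxiliary mesh so fine that $|u-\bar u|\le1$, $\kappa\le\delta$ and $b\le\delta$. For these meshes $G=(1+o(1))q$, and the claim follows.
\end{proof}

\begin{cor}
Let $T>0$ be fixed, $K\ge1/\delta$ and $\delta\to0$.
\begin{enumerate}
\item[(i)] If $\Delta x/\delta\to0$, then $\bar u/u\to1$ if and only if \eqref{eq:condition} holds, and $\bar u/u\to\infty$ if and only if the expression in \eqref{eq:condition} tends to $-\infty$.
\item[(ii)] There is $\kappa_0>0$ such that, if $\Delta x/\delta\to\kappa_1\in(0,\kappa_0)$, then $b(\kappa_1)/2\le\delta\bar u\le b(\kappa_1)$ for small $\delta$. In this case $\bar u/u$ is of exact order $\delta^{-1/2}$.
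\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:main}, the two limits in (i) are equivalent to $\rho\to0$ and to $\rho\to\infty$. With $h(y)=\sqrt2\pi^2y-4\log y$ we have
\begin{equation*}
-\log\rho=h(1/\kappa)-\tfrac12\log(1/\delta)+O(1).
\end{equation*}
Let $y_0$ be the value of $\delta/\Delta x$ at which the expression in \eqref{eq:condition} vanishes. Then $h(y_0)=\frac12\log(1/\delta)+O(1)$. For large $y$ the derivative $h'(y)$ lies between two positive constants, and (i) follows.

The limit $\bar u/(GL)\to1$ is a joint limit in $(\delta,\kappa)$. So there is $\kappa_0$ such that $|\delta\bar u/G-1|\le1/10$ whenever $\delta,\kappa<\kappa_0$. In the situation of (ii), $G\to\frac2\pi b(\kappa_1)$, which gives the stated bounds.
\end{proof}

\begin{remark}
The results also hold with the discrete target $\varphi_-$ used in \cite{Sandberg}, provided that $\delta^{-1}\le K\le\delta^{-3/2}$. The proof of the lower bound is unchanged. In the upper bound the terminal cost is at most $CK\delta\kappa^4=o(\delta^{-1/2})$.
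\end{remark}

\begin{remark}
The number of nodes per length $\delta$ required by \eqref{eq:condition} grows slowly, the coefficient of $\log(1/\delta)$ being $1/(2\sqrt2\pi^2)\approx0.036$. The $o(1)$ terms in \eqref{eq:main} have not been quantified, so no error bound for a given $\delta$ is claimed. Time discretization, and the finite difference scheme used for the computations in \cite{Sandberg}, are not treated here.
\end{remark}

\end{document}
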